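# Trade the Rest Label Description Degrees for Highest Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A label distribution tells a learner which label is best and also how good the other labels are. Label Distribution Learning (LDL) and knowledge distillation rely on the second kind of information, yet it has been unclear how many examples it can save. We answer this question for **every convex class** of label distribution functions. Suppose that $k$ examples with exact label distributions over $m$ labels give excess classification error $\epsilon$ under every input distribution. We prove that $\tilde O(m(k+1/\epsilon))$ examples carrying **only the highest label** give excess error $3\epsilon$. No complexity assumption is made, and the label distributions themselves need not be learnable. More generally, an annotation of $r$ numbers is worth at most about $r$ highest labels. Matching examples show that the sample bound is optimal up to logarithms and that convexity cannot be dropped.

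## 1 Introduction

Label Distribution Learning (LDL) [Geng, 2016] trains on a vector of label description degrees per instance. Knowledge distillation [Hinton *et al.*, 2015] does the same with the outputs of a teacher. In both, the trained model is often judged only as a classifier.

Wang and Geng [2021] split a label distribution into the **highest label** and the **rest label description degrees**, and argue that generalization needs both. Their theorems bound the classification error by the error of fitting each part. Such bounds leave a basic question open: *how much does the best learner lose when the rest degrees are withheld?*

Earlier work gives partial answers. Lopez-Paz *et al.* [2016] suggest that soft labels allow faster rates because they carry more information. Menon *et al.* [2021] show that they have less variance than sampled labels, and Zhao and Zhu [2024] find the minimax rates for transferring a teacher on a finite domain. The last two works use *sampled* labels as their baseline, so they do not separate the rest degrees from the removal of noise. For learning from the highest label alone, Joshi *et al.* [2025] obtain fast rates for finite classes, and Dewasurendra [2026] treats continuous classes through covers at many scales. These bounds charge for the complexity of the score functions and do not compare against a learner that sees the scores. Such a comparison is made by Hanneke *et al.* [2026] for sets of correct answers. Their finding is negative: one correct label can be much weaker than the full set, in both learnability and sample size.

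We show that convexity alone rules out such separations. For every convex class,

$$n_{\rm H}(3\epsilon)\ \le\ \tilde O\Big(m\,\big(n_{\rm LD}(\epsilon)+1/\epsilon\big)\Big),$$

where $n_{\rm H}$ and $n_{\rm LD}$ are the distribution-free sample complexities with highest labels and with label distributions. Convex classes include Hölder classes, kernel balls, and mixtures of arbitrary base models, such as ensembles of neural networks.

The main obstacle is the **objective mismatch** studied by Wang and Geng [2021]. A class can be easy to classify even though its label distributions cannot be fitted, and the highest label can be unpredictable even though a nearly optimal label is easy to find. We therefore can neither recover the degrees nor imitate the highest label, and we compare the two learning problems directly.

This paper makes three contributions. First, we identify an entropy that governs classification over convex classes (Theorems 1 and 2). Second, we derive the bound above, for general annotations and under misspecification (Theorem 3). Third, we show that both of its terms and its convexity assumption are needed (Theorems 4 and 5).

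## 2 Preliminaries

### 2.1 Notations

The labels are $[m]=\{1,\dots,m\}$ with $m\ge2$. To avoid measurability issues, the input space $\mathcal X$ is countable, and all maps of real arguments are assumed measurable. For $v\in[0,1]^m$, put

$$V(v)=\max_j v_j,\qquad \Gamma_j(v)=V(v)-v_j .$$

We call $\Gamma_j(v)$ the **gap** of label $j$. A **highest label** is one with zero gap.

Let $\mathcal F$ be a nonempty class of functions $f:\mathcal X\to[0,1]^m$. Label distribution functions are those whose coordinates sum to one. The class is **convex** if it is closed under finite mixtures. The letter $C$ denotes universal constants.

### 2.2 Annotations and Classification

For an input distribution $\mathcal D$, the **excess error** of a possibly randomized classifier $g$ is

$$\mathcal E_f(g)=\mathbb E_{x\sim\mathcal D}\,\Gamma_{g(x)}(f(x)).$$

When $f(x)$ is the conditional distribution of the label, this is the error probability of $g$ minus the Bayes error.

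Let $n_{\rm LD}(\epsilon)$ be the least number of i.i.d. examples $(x,f(x))$ from which some learner achieves $\mathbb E\,\mathcal E_f(g)\le\epsilon$ for all $\mathcal D$ and all $f\in\mathcal F$. Define $n_{\rm H}(\epsilon)$ in the same way for i.i.d. examples $(x,y)$, where $y$ is a highest label of $f(x)$ and ties are broken arbitrarily.

More generally, an **annotation of size $r\ge1$** attaches to $x$ the pair $(a,\Phi_{x,a}(f(x)))$. The tag $a=a(x,f)\in[m]^r$ is any deterministic function of $x$ and the whole of $f$. Each $\Phi_{x,a}:\mathbb R^m\to\mathbb R^r$ is a fixed affine map, whose value is observed exactly. The label distribution has size $m$. The top $r$ labels with their degrees have size $r$, and so does any deterministic hint of at most $r\log_2m$ bits.

## 3 The Reduction

The reduction has two steps. An annotated learner first yields small sets of good labelings. These sets then yield a learner that uses only labels. All proofs are in the **Supplementary Material** below.

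### 3.1 Compress the Rest Label Description Degrees

A **$\gamma$-decision cover** of $x_1,\dots,x_s$ is a set $\mathcal G\subseteq[m]^s$ such that every $f\in\mathcal F$ has some $g\in\mathcal G$ with

$$\frac1s\sum_{i=1}^s\Gamma_{g_i}(f(x_i))\le\gamma .$$

The **decision entropy** $H_N(\gamma)$ is the logarithm of the size of a smallest such cover, maximized over sequences of length $s\le N$. A decision cover need not approximate any degree or predict any highest label.

**Theorem 1.** *Let $\mathcal F$ be convex and $0<\epsilon\le1/2$. Suppose that $k$ examples with an annotation of size $r$ suffice for expected excess error $\epsilon$, for all $\mathcal D$ and $f\in\mathcal F$. Then, for all $N\ge1$ and $\gamma\ge1.2\epsilon$,*

$$\gamma H_N(\gamma)\le C\,r\,(1+k\epsilon)\ln(Nm/\epsilon).$$

Theorem 1 says that in a convex class an exact real number is worth only logarithmically many bits. It also says that coarser decisions need proportionally fewer bits. It is an analogue, for decisions, of the inequality of Carl [1981] between entropy numbers and widths.

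### 3.2 Learn from the Highest Label Alone

**Theorem 2.** *Let $\mathcal F$ be convex, $0<\epsilon\le1$, $M\ge\epsilon$, and $L=\lceil32\ln(100m/\epsilon)\rceil$. Suppose that*

$$n\ge10^{11}L^5M/\epsilon\qquad\text{and}\qquad\gamma H_{n+1}(\gamma)\le M\ \text{ for all }\gamma\ge\epsilon .$$

*Then there is a learner that, given $n$ i.i.d. examples from any distribution on $\mathcal X\times[m]$, satisfies*

$$\mathbb E\,\mathcal E_f(g)\le2.5\,\epsilon+1.2\,\mathbb E\,\Gamma_y(f(x))\qquad\text{for every }f\in\mathcal F .$$

The last term vanishes when $y$ is a highest label of $f(x)$. The highest label is itself an annotation of size one, so Theorem 1 gives a converse. Thus $\sup_{\gamma\ge\epsilon}\gamma H_{n+1}(\gamma)/\epsilon$ determines the sample size $n$ needed, up to logarithms, constant factors in $\epsilon$, and an additive $1/\epsilon$.

Theorem 2 is not a union bound over a cover, because the learner never sees the gap of any candidate. Even with the gaps in hand, a union bound at scale $\epsilon$ would cost $H_{n+1}(\epsilon)/\epsilon$ examples, which can be as large as $M/\epsilon^2$. The extra factor comes from rare mistakes with large gaps.

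To remove it, the analysis reveals the test label gradually through noisy bits. Each bit is nearly balanced whatever is already known. By convexity, every intermediate posterior mean belongs to $\mathcal F$. Large gaps can then be charged to the much smaller covers at coarse scales.

### 3.3 Optimization

Let $N=n+1$ and fix a sequence $x_1,\dots,x_N$. A strategy $\pi$ maps an index $i$ and the other labels $y_{-i}$ to a distribution on $[m]$. Choose a strategy attaining

$$\min_\pi\ \sup_{f\in\mathcal F,\ y\in[m]^N}\ \frac1N\sum_{i=1}^N\Big[\mathbb E_{j\sim\pi(i,y_{-i})}\Gamma_j(f(x_i))-1.2\,\Gamma_{y_i}(f(x_i))\Big].\tag{1}$$

To classify a test instance, insert it among the training instances at a uniformly random position, and apply the strategy for the resulting sequence. This is the learner of Theorem 2. It is a leave-one-out rule in the tradition of Haussler *et al.* [1994], and it needs no knowledge of $\epsilon$, $M$, or the annotation.

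## 4 Generalization

Combining the two steps gives the main result.

**Theorem 3.** *Let $\mathcal F$ be convex and $0<\epsilon\le1/2$. Suppose that $k$ examples with an annotation of size $r$ suffice for expected excess error $\epsilon$, for all $\mathcal D$ and $f\in\mathcal F$. Then, for some*

$$n\le C\,r\,(k+1/\epsilon)\,\ln^6\!\big(mr(k+1/\epsilon)\big),\tag{2}$$

*the following holds. For every $\mathcal D$ and every $d:\mathcal X\to[0,1]^m$, the learner of Section 3.3, trained on $n$ highest labels of $d$, satisfies*

$$\mathbb E\,\mathcal E_d(g)\le3\epsilon+1.2\inf_{f\in\mathcal F}\mathbb E\,\|d(x)-f(x)\|_1 .\tag{3}$$

*In particular, $n_{\rm H}(3\epsilon)$ is bounded by (2) with $r=m$ and $k=n_{\rm LD}(\epsilon)$.*

Theorem 3 has three consequences.

- A convex class is learnable for classification from label distributions if and only if it is learnable from highest labels.
- For fixed $m$, a distribution-free rate $O(n^{-a})$ with $0<a\le1$ remains $\tilde O(n^{-a})$ when the rest degrees are deleted. Hence any gain in the exponent over sampled labels, within this range, is already available from the highest label.
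- The last term of (3) is the approximation term of the $L_1$ plug-in bound for LDL [Wang and Geng, 2019], up to the factor $1.2$. It is attained without observing any degree.

The maximum entropy model is convex in its logits. When the logits are bounded, as in the hypothesis space of Wang and Geng [2021], the result applies to it as well.

**Corollary 1.** *Let $\mathcal F=\{\mathrm{softmax}\circ h:h\in\mathcal H\}$, where $\mathcal H$ is a convex class of maps $\mathcal X\to[-B,B]^m$ and $B>0$. Put $\kappa=(1+2B)e^{2B}$. For $0<\epsilon\le1/2$, $n_{\rm H}(3\kappa\epsilon)$ is bounded by (2) with $r=m$ and $k=n_{\rm LD}(\epsilon)$.*

## 5 Lower Bounds

**Theorem 4.** *For all integers $m\ge4$ and $q\ge1$, there is a convex class of label distribution functions such that, for all $0<\epsilon\le1/40$,*

$$n_{\rm LD}(\epsilon)\le\frac q\epsilon,\qquad n_{\rm H}(\epsilon)\ge\frac{mq}{320\,\epsilon}.$$

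*When $q=1$, moreover, $n_{\rm LD}(\epsilon)\le1$.*

Theorem 4 says that the rest degrees can save a factor of order $m$. Large $q$ shows that the term $mk$ in Theorem 3 is needed, and $q=1$ shows the same for $m/\epsilon$.

**Theorem 5.** *There is a non-convex class of label distribution functions on three labels, all with unique highest labels, such that $n_{\rm LD}(\epsilon)\le\lceil1/(2\epsilon)\rceil$ for all $\epsilon>0$, while $n_{\rm H}(\epsilon)=\infty$ for all $\epsilon<1/6$.*

Theorem 5 is a version, for label distributions, of the known separation for sets of correct answers [Hanneke *et al.*, 2026]. Its construction hides a safe label behind a random one, a device also used by Pour *et al.* [2026]. We include it to mark the scope of Theorem 3.

## 6 Conclusion

For convex classes, the rest label description degrees can save a factor of order $m$ in sample size. They save no more, up to logarithms, a factor of three in the error, and an additive $m/\epsilon$. Without convexity, they can decide whether learning is possible at all.

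These results concern distribution-free sample complexity. Problem (1) has exponential size, and the constants and logarithms are not optimized. Whether the exchange can be made computationally efficient remains open.

# Supplementary Material

## A Proof of Theorem 1

Gaps are at most one, so $H_N(\gamma)=0$ for $\gamma\ge1$. Let $1.2\epsilon\le\gamma<1$. Fix $x_1,\dots,x_s$ with $s\le N$, and let $P$ be their empirical distribution. Put

$$\eta=\gamma/100,\qquad\alpha=1.2\epsilon/\gamma,\qquad\nu=1+20\alpha k .$$

Let $K\subseteq[0,1]^{sm}$ be the restriction of $\mathcal F$ to these points, and let $q\le Nm$ be its affine dimension. If $q=0$, one labeling is a cover, so assume $q\ge1$.

**Smooth the target.** Choose $f_0,\dots,f_q\in\mathcal F$ whose restrictions span a simplex with at least half the supremum of the possible volumes (a barycentric spanner [Awerbuch and Kleinberg, 2008]). By Cramer's rule, each $f\in\mathcal F$ agrees on $x_1,\dots,x_s$ with $f_0+\sum_iu_i(f_i-f_0)$ for some $u\in[-2,2]^q$.

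Fix $f$, draw $U$ uniformly from $[0,1/q]^q$, and set

$$f'=(1-\eta)f+\eta\Big(f_0+\sum_iU_i(f_i-f_0)\Big).$$

Then $f'\in\mathcal F$, and its gaps differ from those of $f$ by at most $2\eta$. Its coordinate vector $u'=(1-\eta)u+\eta U$ is uniform on a cube of side $\eta/q$ inside $[-2,2]^q$.

**Dilute the sample.** As in Ehrenfeucht *et al.* [1989], let $\mathcal D$ draw from $P$ with probability $\alpha$ and return $x_1$ otherwise. Run the annotated learner with target $f'$ on instances $X\sim\mathcal D^k$ drawn independently of $U$. Let $g\in[m]^s$ be its predictions on $x_1,\dots,x_s$.

Since $\mathcal D\ge\alpha P$, the average gap of $g$ under $f$ has expectation at most $\epsilon/\alpha+2\eta<0.855\gamma$. Let $G_f$ be the set of labelings whose average gap under $f$ is at most $0.95\gamma$. Markov's inequality gives $\mathbb P(g\in G_f)\ge0.1$. It also shows that the number $|X|$ of distinct instances in $X$ exceeds $\nu$ with probability at most $0.05$. Hence

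$$\mathbb P(g\in G_f,\ |X|\le\nu)\ge0.05 .\tag{4}$$

**Dominate the output.** Fix $X$ and an arbitrary assignment $\mathbf a$ of tags to its distinct instances. With these tags, the real part of the data is an affine function of $u'$. Its linear part has rank $\ell\le r|X|$.

Select $\ell$ independent rows, and then a set $I$ of $\ell$ columns whose minor has the largest modulus. By Cramer's rule, the real data are an affine function of

$$\omega=u'_I+Au'_{I^c},$$

where all entries of $A$ lie in $[-1,1]$. The vector $\omega$ lies in $[-2q,2q]^\ell$. Conditioning on $u'_{I^c}$ shows that its density is at most $(q/\eta)^\ell$. Its law is therefore at most $(4q^2/\eta)^\ell$ times the uniform law on $[-2q,2q]^\ell$.

Let $Q$ be the law of the learner's predictions when $X\sim\mathcal D^k$, $\mathbf a$ is uniform, and $\omega$ is uniform on this cube. The learner is extended arbitrarily to impossible inputs. The law $Q$ does not depend on $f$. When $|X|\le\nu$, there are at most $m^{r\nu}$ tag assignments. Summing over them and using (4),

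$$Q(G_f)\ge p:=0.05\,(4mq^2/\eta)^{-r\nu}\qquad\text{for every }f\in\mathcal F .$$

**Extract a cover.** Take a sup-norm $\eta$-net of $K$, contained in $K$, with at most $(2/\eta)^{Nm}$ points. Draw $\lceil(1+Nm\ln(2/\eta))/p\rceil$ labelings independently from $Q$. By a union bound, with positive probability they meet $G_f$ for every net point $f$. They then form a $\gamma$-decision cover, because $0.95\gamma+2\eta\le\gamma$.

Thus $H_N(\gamma)\le Cr\nu\ln(Nm/\epsilon)$. Finally, $\gamma\nu\le1+24k\epsilon$. ∎

## B Proof of Theorem 2

Put

$$N=n+1,\qquad w=\lceil10^8L^2M/\epsilon\rceil,\qquad\lambda=\frac1{600L}.$$

Then $L\ge170$ and $n\ge300L^3w$.

### B.1 A Bayesian Form

After the test example is inserted, the $N$ examples are i.i.d., and the test position is uniform and independent of them. It therefore suffices to show that the value of (1) is at most $2.5\epsilon$ for every sequence of instances.

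The strategies form a compact convex set, and each payoff is affine in the strategy. Apply the minimax theorem to finite sets of pairs $(f,y)$, and then the finite intersection property. This reduces the claim to finding, for each finitely supported prior on $(f,y)$, a strategy with expected payoff at most $2.5\epsilon$.

Fix such a prior and list the $N$ labeled instances in uniformly random order. Attach independent noise to each one: a **coin** with mean $\lambda$, and $L$ **flips** with mean $1/4$, all Bernoulli. Call the resulting records $z_1,\dots,z_N$. The probability space is finite, and the law of $(f,z_1,\dots,z_N)$ is invariant under permutations of the records.

Let $(x,y)$ be the instance and label of the test record $z_N$. Put

$$\Delta=\mathbb E\,\Gamma_y(f(x)),\qquad\mathcal T_t=\sigma(z_1,\dots,z_t)\quad(0\le t\le n).$$

A **view** available at time $t$ is a function $u$ of $z_1,\dots,z_t$ and $z_N$ that includes $x$. It remains available at later times. Write $c\preceq u$ if $c$ is determined by $u$ and $\mathcal T_t$. Define

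$$F_t^u=\mathbb E[f(x)\mid\mathcal T_t,u],\qquad R_t(u)=\mathbb E\big[V(f(x))-V(F_t^u)\big].$$

Thus $R_t(u)$ is the expected gap of the best prediction based on $\mathcal T_t$ and $u$. It is nonnegative, and it does not increase when $t$ grows or $u$ is refined. For $t\le t'$, define the **drift**

$$\delta_{t,t'}(u)=R_t(u)-R_{t'}(u)\ge0 .$$

Let $o$ be the view consisting of $x$, $y$, and the test coin. Predicting $y$ shows that $R_t(o)\le\Delta$. A strategy can simulate the random order and the noise, so our goal is

$$R_n(x)\le2.5\epsilon+1.2\Delta .\tag{5}$$

We use the following identity. Let $\mathcal A\subseteq\mathcal B$ be $\sigma$-fields, let $F^{\mathcal A}$ and $F^{\mathcal B}$ be the conditional means of a random vector, and let $j$ be an $\mathcal A$-measurable label. Then

$$\mathbb E[\Gamma_j(F^{\mathcal B})\mid\mathcal A]=\Gamma_j(F^{\mathcal A})+\Big(\mathbb E[V(F^{\mathcal B})\mid\mathcal A]-V(F^{\mathcal A})\Big).\tag{6}$$

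The term in parentheses is nonnegative by Jensen's inequality.

For $c\preceq u$, define the gain from refining $c$ to $u$, and its truncated form:

$$J_t(u|c)=\min_j\mathbb E[\Gamma_j(F_t^u)\mid\mathcal T_t,c]=\mathbb E[V(F_t^u)\mid\mathcal T_t,c]-V(F_t^c),$$

$$J_t^\tau(u|c)=\min_j\mathbb E\big[\min\{\Gamma_j(F_t^u),\tau\}\mid\mathcal T_t,c\big].$$

We have $0\le J_t(u|c)\le1$ and $\mathbb EJ_t(u|c)=R_t(c)-R_t(u)$.

Consider an atom of $(\mathcal T_t,c)$ on which every possible value of $u$ has conditional probability at least $\mu$. There, for every $\theta>0$,

$$\min\{J_t(u|c),\theta\}\le J_t^{\theta/\mu}(u|c).\tag{7}$$

Indeed, for each label, either no possible gap is truncated or the truncated mean is at least $\theta$.

### B.2 Bound the Truncated Gain

The next lemma is the only place where this proof uses convexity and the covers. Its hold-out step is related to the supersample argument of Steinke and Zakynthinou [2020].

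**Lemma 1.** *Let $c\preceq u$ be available at time $t\le n-w$. For every event $A\in\sigma(\mathcal T_t,c)$, every $\gamma\ge\epsilon$, and every $\tau>0$,*

$$\mathbb E\big[\mathbb I_A\,J_{t+w}^\tau(u|c)\big]\le1.1\big(\gamma\,\mathbb P(A)+\delta_{t,t+w}(u)\big)+\frac{500\,\tau M}{\gamma w}.$$

*Proof.* Let $W=\{t+1,\dots,t+w\}\cup\{N\}$. For $i\in W$, let $x_i,c_i,u_i,A_i$ be obtained by putting $z_i$ in place of $z_N$. Set

$$F_i=\mathbb E[f(x_i)\mid\mathcal T_t,z_{W\setminus\{i\}},u_i],\qquad S=\{i\in W:A_i\text{ occurs}\}.$$

By exchangeability, each $i\in W$ can play the role of the test record at time $t+w$, with $F_i$ in the role of $F^u_{t+w}$.

Let $\xi_i$, $i\in W$, be fresh independent Bernoulli variables with mean $p=1/20$. Define

$$\mathcal U=\sigma\big(\mathcal T_t,\ \xi,\ (c_i)_{i\in W},\ (u_i)_{i:\xi_i=0}\big),\qquad\bar f=\mathbb E[f\mid\mathcal U].$$

By convexity, $\bar f\in\mathcal F$. Choose a $\gamma$-decision cover $\mathcal G$ of $(x_i)_{i\in S}$, depending only on that sequence, with $\ln|\mathcal G|\le M/\gamma$. If $S$ is empty, $\mathcal G$ consists of the empty labeling. Let $g$ be the first member of $\mathcal G$ with $\sum_{i\in S}\Gamma_{g_i}(\bar f(x_i))\le\gamma|S|$. Both $S$ and $g$ are $\mathcal U$-measurable.

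*Revealed indices.* Apply (6) with $\mathcal A=\mathcal U$ and $\mathcal B=\sigma(\mathcal T_t,z_{W\setminus\{i\}},u_i,\xi)$. For each value of $\xi$ with $\xi_i=0$, the field $\mathcal U$ reveals $\mathcal T_t$ and $u_i$. Given that value, the nonnegative term in (6) thus has mean at most $\delta_{t,t+w}(u)$. Hence

$$\mathbb E\sum_{i\in S}(1-\xi_i)\Gamma_{g_i}(F_i)\le|W|\big(\gamma\,\mathbb P(A)+\delta_{t,t+w}(u)\big).\tag{8}$$

*Held-out indices.* Put $\ell_i(j)=\min\{\Gamma_j(F_i),\tau\}$. For each value of $\xi$ with $\xi_i=1$, both $A_i$ and $g$ are functions of $\mathcal T_t$, $z_{W\setminus\{i\}}$, and $c_i$. The definition of $J^\tau$ gives

$$\mathbb E\sum_{i\in S}\xi_i\,\ell_i(g_i)\ge p|W|\ \mathbb E\big[\mathbb I_A\,J^\tau_{t+w}(u|c)\big].\tag{9}$$

*Comparison.* Condition on all records. This fixes $S$, $\mathcal G$, and the functions $\ell_i$. Put $p'=e^p-1$. For $a\in[0,1]$, we have $\mathbb Ee^{p\xi_ia}\le1+pp'a\le e^{pp'a}$. So each fixed $h\in\mathcal G$ satisfies

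$$\mathbb E_\xi\exp\Big(\frac p\tau\sum_{i\in S}(\xi_i-p')\,\ell_i(h_i)\Big)\le1 .$$

Summing over $\mathcal G$ and applying Jensen's inequality gives

$$\mathbb E\sum_{i\in S}(\xi_i-p')\,\ell_i(g_i)\le\frac{\tau M}{p\gamma}.$$

Write $\xi_i-p'=(1-p')\xi_i-p'(1-\xi_i)$ and insert (8) and (9). The lemma follows from $p'/(p(1-p'))<1.1$ and $1/(p^2(1-p'))<500$. ∎

### B.3 Bound the Tail of the Gain

Choose $m$ codewords in $\{0,1\}^L$ with pairwise distances greater than $L/4$. A greedy choice works, because a ball of radius $L/4$ contains at most a fraction $e^{-L/8}<1/m$ of the cube.

Let $\sigma_1,\dots,\sigma_L$ be the codeword of $y$ added modulo two to the test flips. By Hoeffding's inequality, nearest-codeword decoding fails to return $y$ with probability at most $me^{-L/32}\le\epsilon/100$.

For a view $c\preceq o$, put $c^b=(c,\sigma_1,\dots,\sigma_b)$, with $c^0=c$. At every time $t\le n$, each value of $\sigma_b$ has probability at least $1/4$ given $\mathcal T_t$ and $c^{b-1}$.

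**Lemma 2.** *Let $c\preceq o$ be available at time $t\le n-Lw$. Then*

$$\mathbb E\big(J_t(o|c)-2L\epsilon\big)_+\le3\sum_{b=0}^L\delta_{t,t+Lw}(c^b)+\epsilon/50 .$$

*Proof.* Fix $b\in[L]$ and abbreviate $J_s=J_s(c^b|c^{b-1})$. Let $t\le s\le n-w$, $\theta\ge2\epsilon$, and $A=\{J_s>\theta\}$.

From time $s$ to time $s+w$, Jensen's inequality shows that $\mathbb E[\mathbb I_AV(F^{c^b})]$ does not decrease. It also shows that $\mathbb E[\mathbb I_AV(F^{c^{b-1}})]$ increases by at most $\delta_{s,s+w}(c^{b-1})$. Therefore

$$\mathbb E[\mathbb I_AJ_s]\le\mathbb E[\mathbb I_AJ_{s+w}]+\delta_{s,s+w}(c^{b-1}).$$

By (7), $J_{s+w}\le J_{s+w}^{8\theta}+(J_{s+w}-2\theta)_+$. Apply Lemma 1 with $\gamma=\theta/2$ and $\tau=8\theta$, and subtract $\theta\,\mathbb P(A)$ from both sides. This gives

$$\mathbb E(J_s-\theta)_+\le\mathbb E(J_{s+w}-2\theta)_++\delta_{s,s+w}(c^{b-1})+1.1\,\delta_{s,s+w}(c^b)+\frac{8000M}w .$$

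Iterate $L$ times, starting from $s=t$ and $\theta=2\epsilon$. The final threshold exceeds one, so

$$\mathbb E\big(J_t(c^b|c^{b-1})-2\epsilon\big)_+\le\delta_{t,t+Lw}(c^{b-1})+1.1\,\delta_{t,t+Lw}(c^b)+\frac{8000LM}w.\tag{10}$$

The test noise is independent of everything else. Hence $F_t^{o^L}=F_t^o$, and this vector is a function of $\mathcal T_t$, $x$, and $y$. Telescoping gives

$$J_t(o|c)=\mathbb E\Big[\sum_{b=1}^LJ_t(c^b|c^{b-1})+J_t(o^L|c^L)\ \Big|\ \mathcal T_t,c\Big].$$

From $\mathcal T_t$ and $c^L$, one can decode $y$ and name a highest label of $F_t^o$ whenever decoding succeeds. Thus $\mathbb EJ_t(o^L|c^L)\le\epsilon/100$.

Subtract $2L\epsilon$, take positive parts, and apply Jensen's inequality and (10). Since $8000L^2M/w\le\epsilon/100$, the lemma follows. ∎

### B.4 Contract the Error

The choice of a time block with small drift below follows the pinning method [Montanari, 2008; Raghavendra and Tan, 2012].

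**Lemma 3.** *Let $T=300L^2w$ and $0\le t_0\le n-T$. Then*

$$R_{t_0+T}(x)\le\tfrac1{20}R_{t_0}(x)+2.3\,\epsilon+1.12\,\Delta .$$

*Proof.* **Flag the large gaps.** Put $t_1=t_0+w$ and $\tau=\epsilon/\lambda$. Let $j^*$ be a label attaining $J^\tau_{t_1}(o|x)$, chosen as a function of $\mathcal T_{t_1}$ and $x$. Put $\zeta=\mathbb EJ^\tau_{t_1}(o|x)$. Lemma 1, with $\gamma=\epsilon$ and $A$ the whole space, gives

$$\zeta\le1.101\,\epsilon+1.1\big(\Delta-R_{t_1}(o)\big).\tag{11}$$

Let $\chi=1$ if $\Gamma_{j^*}(F_{t_1}^o)>\tau$ or the test coin equals one, and let $\chi=0$ otherwise. The view $v=(x,\chi)$ is available at time $t_1$, and $x\preceq v\preceq o$. Since $\mathbb P(\chi=1)\le\lambda+\zeta/\tau$,

$$6L\epsilon\,\mathbb P(\chi=1)\le0.01(\epsilon+\zeta).\tag{12}$$

**Choose a block.** Starting at $t_1$, take $250L$ consecutive time blocks of length $(L+1)w$. They end by time $t_0+T$. Consider the $2(L+1)$ views $x^b$ and $v^b$, $0\le b\le L$. Each has total drift at most $R_{t_0}(x)$ over these blocks. So on some block $[t-w,t+Lw]$, the sum $\delta^*$ of their drifts satisfies

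$$\delta^*\le\frac{2(L+1)}{250L}R_{t_0}(x)\le\frac{R_{t_0}(x)}{120}.\tag{13}$$

For $c\in\{x,v\}$, let $\beta_c=\mathbb E(J_t(o|c)-2L\epsilon)_+$. By Lemma 2,

$$\beta_x+\beta_v\le3\delta^*+0.04\epsilon .\tag{14}$$

We now bound the last two terms of

$$R_t(x)=R_t(o)+\mathbb EJ_t(o|v)+\mathbb EJ_t(v|x).$$

**The gain after the flag.** On $\{\chi=0\}$, use the label $j^*$. Both $\chi$ and $j^*$ are determined by $\mathcal T_{t_1}$ and $o$. Hence (6) gives

$$\mathbb E\big[\mathbb I_{\chi=0}J_t(o|v)\big]\le\mathbb E\big[\mathbb I_{\chi=0}\Gamma_{j^*}(F_t^o)\big]\le\zeta+\delta_{t_1,t}(o).$$

The event $\{\chi=1\}$ contributes at most $2L\epsilon\,\mathbb P(\chi=1)+\beta_v$. Therefore

$$R_t(o)+\mathbb EJ_t(o|v)\le R_{t_1}(o)+\zeta+2L\epsilon\,\mathbb P(\chi=1)+\beta_v.\tag{15}$$

**The gain from the flag.** Since $J_t(v|x)\le J_t(o|x)$, the part of $J_t(v|x)$ above $2L\epsilon$ has mean at most $\beta_x$.

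The coin ensures that $\mathbb P(\chi=1\mid\mathcal T_t,x)\ge\lambda$. By Markov's inequality, this conditional probability is at most $1/2$ outside an event of probability at most $2\mathbb P(\chi=1)$. Outside that event, (7) applies with $\mu=\lambda$. Thus

$$\mathbb EJ_t(v|x)\le\mathbb EJ_t^{2L\epsilon/\lambda}(v|x)+4L\epsilon\,\mathbb P(\chi=1)+\beta_x.\tag{16}$$

Apply Lemma 1 at time $t-w\ge t_1$ with $\gamma=\epsilon$. It bounds the first term on the right by

$$1.1(\epsilon+\delta^*)+6\cdot10^5L^2M/w\le1.106\,\epsilon+1.1\,\delta^* .$$

**Combine.** Add (15) and (16), and use (12) and (14):

$$R_t(x)\le R_{t_1}(o)+1.01\,\zeta+1.156\,\epsilon+4.1\,\delta^* .$$

By (11), (13), and $R_{t_1}(o)\ge0$, the right side is at most $1.12\Delta+2.3\epsilon+R_{t_0}(x)/20$. Finally, $R_{t_0+T}(x)\le R_t(x)$. ∎

Since $n\ge LT$ and $R_0(x)\le1$, applying Lemma 3 $L$ times gives

$$R_n(x)\le20^{-L}+\tfrac{20}{19}(2.3\epsilon+1.12\Delta)\le2.5\epsilon+1.2\Delta .$$

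This is (5), which proves Theorem 2. ∎

## C Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $\Lambda=mr(k+1/\epsilon)\ge4$ and $n=\lceil C'r(k+1/\epsilon)\ln^6\Lambda\rceil$. By Theorem 1, the entropy condition of Theorem 2 holds at accuracy $1.2\epsilon$ with

$$M=Cr(1+k\epsilon)\ln\big((n+1)m/\epsilon\big).$$

We have $L=O(\ln\Lambda)$ and $\ln((n+1)m/\epsilon)=O(\ln C'+\ln\Lambda)$. So the sample size condition also holds for a large universal constant $C'$. With $\Delta_f=\mathbb E\,\Gamma_y(f(x))$, we obtain

$$\mathbb E\,\mathcal E_f(g)\le3\epsilon+1.2\Delta_f\qquad\text{for all }f\in\mathcal F.$$

Let $y$ be a highest label of $d(x)$, and put $e_f=\mathbb E\|d(x)-f(x)\|_1$. Replacing $d(x)$ by $f(x)$ changes the difference of any two coordinates by at most $\|d(x)-f(x)\|_1$. Hence $\Delta_f\le e_f$, and

$$\mathbb E\,\mathcal E_d(g)\le\mathbb E\big[f(x)_y-f(x)_{g(x)}\big]+e_f=\mathbb E\,\mathcal E_f(g)-\Delta_f+e_f\le3\epsilon+1.2e_f .$$

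Taking the infimum over $f$ proves (3). ∎

**Corollary 1.** Let $\tilde h$ be $h$ minus the mean of its coordinates. The functions $f=\frac12+\tilde h/(4B)$ form a convex class with values in $[0,1]^m$. The vectors $f(x)$ and $d(x)=\mathrm{softmax}(h(x))$ determine each other and have the same highest labels.

A logit gap $a=4B\,\Gamma_j(f(x))\le2B$ corresponds to $\Gamma_j(d(x))=V(d(x))(1-e^{-a})$. We have $1/m\le V(d(x))\le e^{2B}/m$ and $a/(1+2B)\le1-e^{-a}\le a$. Therefore

$$\rho\,\Gamma_j(f(x))\le\Gamma_j(d(x))\le\kappa\rho\,\Gamma_j(f(x)),\qquad\rho=\frac{4B}{m(1+2B)}\le1 .$$

Apply Theorem 3 to the convex class at accuracy $\epsilon/\rho\ge\epsilon$. If $\epsilon/\rho>1/2$, every classifier already has the required error. ∎

## D Proofs of Theorems 4 and 5

**Theorem 4.** Let $p=q(m-3)\ge qm/4$ and $\mathcal X=\{0,\dots,p\}$. Choose vectors $v_{x,l}\in\mathbb R^p$, for $x\in\mathcal X$ and $l\in[m-3]$, such that any $p$ of them are linearly independent. For $\theta\in[-1,1]^p$, with the convention $\theta_0=1$, define

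$$f_\theta(x)_1=0.4+0.1\theta_x,\qquad f_\theta(x)_2=0.4-0.1\theta_x,\qquad f_\theta(x)_{2+l}=\frac{0.2}{m-2}+\langle v_{x,l},\theta\rangle .$$

Label $m$ receives the remaining mass. Scale the vectors so that all degrees are positive. The class is convex, and the label distributions at any $q$ distinct instances determine $\theta$. For $q=1$, one example therefore suffices.

For general $q$, let the learner use $\theta$ once it has seen $q$ distinct instances, and otherwise memorize its training set. Among $k+1$ examples, at most $q$ have an instance that occurs only once while the other $k$ examples contain fewer than $q$ distinct instances. By exchangeability, the expected excess error is at most $q/(k+1)$. Hence $n_{\rm LD}(\epsilon)\le q/\epsilon$.

For the lower bound, draw $\theta$ uniformly from $\{\pm1\}^p$. Give mass $40\epsilon/p$ to each $x\ge1$ and the remaining mass to $0$. The highest label at $x$ reveals only $\theta_x$, so every label has expected gap at least $0.1$ at an unseen $x\ge1$. With $n\le p/(80\epsilon)$ examples, the expected excess error is at least $4\epsilon(1-40\epsilon n/p)\ge2\epsilon$. Hence $n_{\rm H}(\epsilon)>p/(80\epsilon)\ge mq/(320\epsilon)$. ∎

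**Theorem 5.** Let $\mathcal X=\{1,2,\dots\}$, let $\eta_x=2^{-x-2}$, and let $e_1,e_2,e_3$ be the unit vectors. For $b\in[3]$ and $y:\mathcal X\to[3]$, define

$$f_{b,y}(x)=(\tfrac12-\eta_x)\,e_b+(\tfrac12+\eta_x)\,e_{y(x)} .$$

The unique highest label is $y(x)$, and any one label distribution reveals $b$. Consider the learner that memorizes its $k\ge1$ examples and predicts $b$ elsewhere. Its expected excess error is at most

$$\sum_x2\eta_x\,\mathcal D(x)(1-\mathcal D(x))^k\le\frac1{2k}.$$

For the lower bound, let $\mathcal D$ be uniform on $s$ instances. Draw $b$ and the labels $y(x)$ of these instances independently and uniformly. The highest labels are independent of $b$. At an unseen instance, every prediction has expected degree $1/3$, while the highest degree is at least $1/2$. The expected excess error with $n$ examples is thus at least $(1-n/s)/6$. Letting $s\to\infty$ completes the proof. ∎
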